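# Short High-Dimensional Panels with Interactive Fixed Effects: The Sharp Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse regression in panels with $n$ units, a fixed number $T$ of periods, $p$ regressors and $K<T$ unobserved factors. The high-dimensional common correlated effects theory requires all $K$ eigenvalues of $\Gamma^\top\Gamma$ to be of order $p$, where $\Gamma$ is the mean loading matrix of the regressors. We determine what is actually needed. For well-conditioned designs, uniformly consistent estimation is possible if and only if the $(2K+1-T)$-th eigenvalue is of larger order than $\omega/n$. Here $\omega$ is the Frobenius norm of the covariance matrix of the regressors, which is of order $\sqrt p$ under weak correlation. The condition is void when $T>2K$. Whenever it holds, we attain the rate of the lasso with known factors. When it fails, one member of a short list of estimates still attains this rate, and we find the exact minimal length of the list. We also obtain root-$n$ confidence sets and asymptotic normality under serially dependent, heteroskedastic errors.

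## 1 Introduction

Household surveys and firm registers often follow many units through only a few waves, while recording hundreds of characteristics in each wave. Regression analysis of such data must cope with many potential controls. It must also cope with unobserved traits, such as ability or management quality, whose effects change over time. With five waves and three such traits, the unobserved heterogeneity occupies more than half of the time dimension.

A standard model for this situation is
$$Y_{it}=\beta^\top X_{it}+\gamma_i^\top F_t+\varepsilon_{it},\qquad X_{it}=\Gamma_iF_t+Z_{it},$$
where $\beta\in\mathbb R^p$ is $s$-sparse and $F_t\in\mathbb R^K$ is unobserved. Rücker, Vogt, Linton and Walsh (2025), henceforth RVLW, extend the common correlated effects (CCE) method of Pesaran (2006) to this setting. They estimate the factor space from cross-sectional averages, project it out and run a lasso. For fixed $T$, their Theorem 6.1(b) gives the $\ell_1$-rate
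$$h_n\,s\,(n^2p)^{1/\nu}\sqrt{\log p/n},$$
where $\nu>8$ is the number of moments and $h_n$ diverges arbitrarily slowly. Their Theorem 6.2(b) gives asymptotic normality of a debiased estimator under i.i.d. errors.

Both theorems use a strong form of the CCE rank condition. If $\psi_1\ge\dots\ge\psi_K$ are the eigenvalues of $\Gamma^\top\Gamma$, with $\Gamma=\mathbb E\Gamma_i$, then all of them must be of order $p$. This fails when a factor affects few regressors or when its loadings nearly cancel across units.

We replace this condition by a sharp one. Let $\omega$ be the Frobenius norm of $\operatorname{Cov}(X_{it})$, whose order lies between $\sqrt p$ and $p$. For well-conditioned designs, our results are as follows.

1. If $n\psi_{2K+1-T}/\omega\to\infty$, an estimator that does not use $K$ attains the oracle rate $h_ns\sqrt{\log p/n}$. For $T>2K$, no eigenvalue needs to be positive (Theorem 1).
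2. In general, if $k$ eigenvalues are of larger order than $\omega/n$, a list of $\lfloor (T-k)/(T-K)\rfloor$ estimates contains one with the oracle rate (Theorem 2).
3. If the other eigenvalues are $O(\omega/n)$, no shorter list is even consistent. In particular, the condition in item 1 is necessary (Theorem 3).
4. Under the condition in item 1, there are confidence sets of diameter $O_p(n^{-1/2})$ for a single coefficient. If $n\psi_K/\omega\to\infty$, a debiased estimator is asymptotically normal with the oracle variance (Theorem 4).

Thus both the number of large eigenvalues and their required size are reduced, the latter from $p$ to just above $\sqrt p/n$ for weakly correlated regressors. The factor $(n^2p)^{1/\nu}$ disappears as well, also under the original design condition of RVLW. All results concern fixed $T$.

#### Literature review

The closest work is RVLW. Rücker, Vogt and Linton (2026) extend it to additive models and keep the same eigenvalue condition. Chen, Polselli and Clarke (2026) combine the RVLW projection with double machine learning. Chen, Ma and Yu (2026) avoid cross-sectional averages, but assume pervasive factors and $T\to\infty$. Gao et al. (2024) use nuclear norm penalties in long high-dimensional panels. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) treat weak factors in long panels with few regressors.

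For fixed $T$ and $p$, Westerlund, Petrova and Norkutė (2019) analyze CCE under the rank condition. Without that condition, CCE can be inconsistent (Westerlund and Urbain, 2013). Our moment conditions are of the quasi-differencing type of Holtz-Eakin, Newey and Rosen (1988) and Ahn, Lee and Schmidt (2013). Hayakawa (2016) observed that such conditions may have several solutions. The count $T\ge 2K+1$ is familiar from factor analysis (Anderson and Rubin, 1956) and panel identification (Freyberger, 2018). To our knowledge, the threshold for $T\le 2K$ and the minimal list length are new.

We borrow the Dantzig selector from Candès and Tao (2007), its cone argument from Bickel, Ritov and Tsybakov (2009), and debiasing from Zhang and Zhang (2014) and van de Geer et al. (2014). The scale $\omega/n$ and the deletion of diagonal terms come from high-dimensional mean testing (Chen and Qin, 2010). The lower bound uses a sign mixture as in Ingster and Suslina (2003). Our majority rule parallels the one for invalid instruments in Kang et al. (2016). Lists of estimates are used in robust statistics by Charikar, Steinhardt and Valiant (2017).

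#### Structure of the paper

Section 2 sets up the model and Section 3 explains the dimension count. Sections 4 and 5 define the procedures and discuss their implementation. Section 6 states the results, which are proved in the appendices.

#### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|b\|_0$ for the number of non-zero entries of $b$. The $j$-th column of $X_i$ is $X_{i(j)}$, and the other columns form $X_{i(-j)}$. A bar denotes an average over $i$. All projections are orthogonal. The letters $c,C$ denote positive constants, and "w.p.a.1" means with probability approaching one. We put $\lambda_0=\sqrt{\log p/n}$ with $p\geq2$, and $h_n$ is any sequence tending to infinity.

## 2 Model framework

Stacking the periods gives, for $1\le i\le n$,
$$Y_i=X_i\beta+F\gamma_i+\varepsilon_i,\tag{2.1}$$
$$X_i=F\Gamma_i^\top+Z_i.\tag{2.2}$$
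The integers $1\le K<T$ are fixed, and everything else may depend on $n$. The $T\times K$ matrix $F$ is non-random with $F^\top F/T=I$. The support of $\beta$ lies in a set $S$ of size $s\ge1$. We write
$$\Pi=I-FF^\top/T,\qquad e_i=F\gamma_i+\varepsilon_i.$$

The loadings $\Gamma_i$ have a common mean $\Gamma$. The eigenvalues of $\Gamma^\top\Gamma$ are $\psi_1\ge\dots\ge\psi_K\ge0$, and we set $\psi_k=\infty$ for $k\le0$. Finally, $\omega>0$ is any number with
$$\max_{i,t}\|\operatorname{Cov}(X_{it})\|_F\le\omega .$$

## 3 Identification

A population calculation explains the list length. Suppose that the units are identically distributed, that $\varepsilon_i$ is uncorrelated with $X_i$, and that $\operatorname{Cov}(\operatorname{vec}X_i)$ is invertible. As in Chamberlain (1982), write the linear projection of $Y_i$ on all entries of $X_i$ as a constant plus $\sum_jB_jX_{i(j)}$. Every $w$ in the range of $\Pi$ satisfies
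$$w^\top B_j=\beta_jw^\top\ \text{ for all }j,\qquad w^\top\mathbb EX_i=0.$$

If $\Gamma$ has rank $k$, the second equation defines a space of dimension $T-k$. Each observationally equivalent slope vector has a joint eigenspace of dimension at least $T-K$ inside it. Eigenspaces of different slope vectors are linearly independent, so there are at most
$$\ell(k)=\Big\lfloor\frac{T-k}{T-K}\Big\rfloor$$
such vectors. We have $\ell(k)=1$ exactly when $k\ge2K+1-T$. In that case, the factor-free directions form a strict majority of the $T-k$ directions that remain.

This calculation does not provide an estimator. The array $(B_j)$ need not be sparse, its eigenspaces can be unstable, and small eigenvalues $\psi_k$ cannot be distinguished from zero.

## 4 Estimation and inference

### 4.1 Estimation strategy

Define the $T\times T$ matrices
$$M_j(b)=\frac1n\sum_{i=1}^n(Y_i-X_ib)X_{i(j)}^\top .$$
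Then $\Pi\,\mathbb EM_j(\beta)=0$. Because the loadings are independent of $Z_i$, we also have $\mathbb EM_j(\beta)\,\Pi=0$.

CCE substitutes an estimate for $\Pi$, so the error of that estimate becomes a bias. We instead search over projections and use the averages only to narrow the search. A rough estimate of part of the factor space then suffices, and its error does not enter the rate.

### 4.2 Definition of the estimator

**Step 1: Factors visible in the averages.** Compute
$$\widehat\Sigma=\frac1{n(n-1)T}\sum_{i\ne l}X_iX_l^\top .$$
Let $\widehat k$ be the number of eigenvalues that are at least $\tau$. Collect corresponding orthonormal eigenvectors in the $T\times\widehat k$ matrix $\widehat U$.

**Step 2: Candidate projections.** For an integer $d$ and a tolerance $\eta$, let
$$\mathcal Q_d=\{Q:\ Q\text{ is a projection of rank at least }d,\ \|Q\widehat U\|\le\eta\}.$$
The last constraint is void if $\widehat k=0$. Our default is the *majority rule* $d=\lfloor(T-\widehat k)/2\rfloor+1$.

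**Step 3: Estimation of the slopes.** Let $\widehat\beta$ solve
$$\min_{b\in\mathbb R^p,\ Q\in\mathcal Q_d}\|b\|_1\quad\text{subject to}\quad\max_j\|QM_j(b)\|\le\lambda.\tag{4.1}$$
If the problem is infeasible, set $\widehat\beta=0$.

### 4.3 A list version of the estimator

Put $\widetilde X_i=X_i-\overline X$ and $\widetilde M_j(b)=n^{-1}\sum_i(Y_i-X_ib)\widetilde X_{i(j)}^\top$. Let $\mathcal B$ be the set of all $b$ for which some $Q\in\mathcal Q_d$ satisfies
$$\|Q\widetilde M_j(b)\|\le\lambda\quad\text{and}\quad\|\widetilde M_j(b)Q\|\le\lambda\qquad\text{for all }j.\tag{4.2}$$

Start with an empty list $\widehat{\mathcal L}$. Call $b\in\mathcal B$ *eligible* if
$$\|b-b'\|>h_n\lambda\|b\|_0^{1/2}\quad\text{for all }b'\in\widehat{\mathcal L}.$$
Repeatedly append a sparsest eligible vector. Stop when none is left or when the list has $\lfloor(T-\widehat k)/d\rfloor$ members.

### 4.4 Confidence sets and a debiased estimator

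Fix $j$. As in RVLW, consider the nodewise equation
$$X_{i(j)}=X_{i(-j)}\theta+F\nu_i+u_i.\tag{4.3}$$
Obtain $\widehat\theta$ by applying Step 3 to (4.3), with the same $\mathcal Q_d$ and $\lambda$. Put $\widehat e_i=Y_i-X_i\widehat\beta$, $\widehat D_i=X_{i(j)}-X_{i(-j)}\widehat\theta$ and
$$N(x)=\frac1n\sum_i\{\widehat e_i+(\widehat\beta_j-x)X_{i(j)}\}\widehat D_i^\top,\qquad\widehat V=\frac1n\sum_i\|\widehat e_i\|^2\|\widehat D_i\|^2.$$
Inverting a test of the moment conditions gives the confidence set
$$\mathbb C_\alpha=\Big\{x:\ \min_{Q\in\mathcal Q_d}n\|QN(x)\|_F^2\le\widehat V/\alpha\Big\}.$$

For the debiased estimator, let $(\widehat x,\widehat Q)$ minimize $\|QN(x)\|_F$ over $\mathbb R\times\mathcal Q_d$, and define
$$\widehat J=\frac1n\sum_iX_{i(j)}^\top\widehat Q\widehat D_i,\qquad\widetilde b_j=\widehat\beta_j+\frac1{n\widehat J}\sum_i\widehat e_i^\top\widehat Q\widehat D_i,\qquad\widehat\sigma^2=\frac1n\sum_i(\widehat e_i^\top\widehat Q\widehat D_i)^2.$$

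## 5 Implementation

For well-conditioned designs, admissible tuning parameters are
$$\lambda=h_n\lambda_0,\qquad\tau=h_n\omega/n,\qquad\eta=h_n^{-1/4}.$$
Only the order of $\omega$ matters. One may always use $p$, and one may use $\sqrt p$ if $\operatorname{Cov}(X_{it})$ has bounded eigenvalues.

For given $Q$, problem (4.1) is convex. It suffices to search over an $n^{-1/2}$-net of $\mathcal Q_d$, as shown in Appendix A. Such a net has $O(n^{T^2/8})$ points, so the number of convex programs is polynomial in $n$ and does not depend on $p$. The list estimator involves a combinatorial search, and we make no computational claim for it.

## 6 Theoretical results

### 6.1 Assumptions

**(M1)** The $3n$ random elements $\varepsilon_i$, $Z_i$ and $(\gamma_i,\Gamma_i)$ are independent, with $\mathbb E\varepsilon_i=0$ and $\mathbb EZ_i=0$.

**(M2)** Their entries have uniformly bounded moments of some order $q>4$. The largest absolute entry is $O_p((n/\log p)^{1/4})$.

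Serial dependence is unrestricted, as is the dependence between $\gamma_i$ and $\Gamma_i$. The second part of (M2) follows from the first if $(np)^{4/q}\log p=O(n)$. For uniformly sub-Gaussian entries it holds if $\log^3p=O(n)$.

We use three design conditions. The first is indexed by $r\in\{1,\dots,T-K\}$ and becomes weaker as $r$ grows.

**(ID1)$_r$** There are a constant $\varphi>0$ and a sequence $\chi\ge1$ such that, w.p.a.1,
$$\frac{\varphi^2}{s}\|b\|_1^2\le\frac1n\sum_i\|PZ_ib\|^2,\qquad\sum_i\|Z_ib\|^2\le\chi\sum_i\|PZ_ib\|^2$$
for all $b$ with $\|b_{S^c}\|_1\le\|b_S\|_1$ and all projections $P$ of rank $r$ with $PF=0$.

**(ID2)** W.p.a.1, all $T\times p$ matrices $\Theta$ with at most $(T+1)s$ non-zero columns satisfy
$$c\|\Theta\|_F^2\le\frac1n\sum_i\{\operatorname{tr}(\Theta^\top\widetilde X_i)\}^2\le C\|\Theta\|_F^2.$$

**(ID3)** For every unit vector $b$, the matrix $n^{-1}\sum_i\operatorname{Cov}(Z_ib)$ has smallest eigenvalue at least $c$ and condition number at most $C$.

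The dimensions and tuning parameters satisfy the following.

**(D1)** $s\lambda_0\to0$ and $\lambda=h_n\lambda_0$.

**(D2)** $\eta^2\chi\to0$ and $n\tau\eta^2/\omega\to\infty$.

We call a design *well-conditioned* if (ID3) holds. For statements about lists, the term also includes (ID2). Lemma A.2 shows that (ID3) implies (ID1)$_1$ with bounded $\chi$. All three conditions hold if the eigenvalues of $\operatorname{Cov}(\operatorname{vec}Z_i)$ and $\operatorname{Cov}(\operatorname{vec}X_i)$ lie in $[c,C]$.

### 6.2 Convergence rate of the estimator

**Theorem 1.** *Assume (M1), (M2), (D1) and (D2). Suppose that one of the following holds:*

*(a) $\psi_{2K+1-T}\ge2\tau$, (ID1)$_1$ holds, and $d$ is chosen by the majority rule.*

*(b) $\psi_K\ge2\tau$, (ID1)$_{T-K}$ holds, and $d=T-\widehat k$.*

*Then, w.p.a.1,*
$$\|\widehat\beta-\beta\|_1\le\frac{4T}{\varphi^2}\,h_ns\sqrt{\frac{\log p}{n}}.$$

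*Remark 1.* Part (b) covers the setting of Theorem 6.1(b) in RVLW.

- Their dimension conditions imply (D1) and the second part of (M2). We read their moment bound on the loadings as including $\gamma_i$, whose moments their proof also uses.
- Their restricted eigenvalue condition gives the first inequality in (ID1)$_{T-K}$. By Lemma A.2, the second then holds with $\chi=O(s)$.
- Since $\omega=O(p)$ and $\psi_K\ge cp$, the choices $\tau=pn^{-1/4}$ and $\eta=n^{-1/4}$ are admissible.

So the factor $(n^2p)^{1/\nu}$ can be removed under their assumptions. Part (a) needs fewer large eigenvalues, but asks for variation of $Z_i$ in every factor-free time direction.

*Remark 2.* The bound is the usual rate of the lasso with known $F$. The minimax $\ell_1$-rate in a regression without factors is $s\sqrt{\log(ep/s)/n}$ (Bellec, Lecué and Tsybakov, 2018). For $s\le p^{1-c}$, the two differ only by the arbitrary factor $h_n$.

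*Remark 3.* If $T>2K$, one can skip Step 1 and put $\widehat k=0$. The bound in part (a) then needs neither (2.2), nor $s\lambda_0\to0$, nor any condition on $\gamma_i$. It suffices that the pairs $(\varepsilon_i,X_i)$ are independent across $i$ and satisfy (M2), that $\mathbb E[\varepsilon_iX_{i(j)}^\top]=0$ for all $j$, and that the first inequality in (ID1)$_1$ holds for $X_i$. Interactions and nonlinear transformations are therefore allowed as regressors. This is proved in Appendix A.

### 6.3 The minimal list length

**Theorem 2.** *Assume (M1), (M2), (ID2), (D1), and (D2) with $\chi=1$. Let $\psi_k\ge2\tau$ for some $0\le k\le K$, and fix $1\le d\le T-K$. Then, w.p.a.1, $\widehat{\mathcal L}$ has at most $\lfloor(T-k)/d\rfloor$ members, and one member $b$ satisfies*
$$\|b-\beta\|\le h_n^2\sqrt{\frac{s\log p}{n}},\qquad\|b-\beta\|_1\le\sqrt2\,h_n^2s\sqrt{\frac{\log p}{n}}.$$

For $d=T-K$, the length is at most $\ell(k)$. This cannot be improved, even when $K$ is known.

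**Theorem 3.** *Fix $0\le k\le K$ with $\ell(k)\ge2$. Let $\log^3p=o(n)$, let $g$ be an integer sequence with $1\le g\le(p-1)/T$, and put $\omega=2\sqrt{pg}$. Let $\psi\ge0$ satisfy $n\psi/\omega\le C_0$.*

*For all large $n$, there is a finite family $\mathcal P_n$ of Gaussian models with i.i.d. units and $s=1$ such that:*

*(i) (M1), (M2), (ID1)$_1$, (ID2) and (ID3) hold uniformly, $\chi$ is bounded, and $\|\operatorname{Cov}(X_{it})\|_F\le\omega$.*

*(ii) $\psi_1,\dots,\psi_k\ge p/(4T)$ and $\psi_{k+1}=\dots=\psi_K=\psi$.*

*(iii) Every data-dependent list $\mathcal L$ with fewer than $\ell(k)$ members satisfies*
$$\max_{\mathbb P\in\mathcal P_n}\mathbb P\Big(\min_{b\in\mathcal L}|b_1-\beta_1|\ge\tfrac12\Big)\ge c_0,$$
*where $c_0>0$ depends only on $T$ and $C_0$.*

*Remark 4.* Let $T\le2K$ and take $k=2K-T$, so that $\ell(k)=2$. Theorem 3 rules out a uniformly consistent estimator when $n\psi_{2K+1-T}/\omega$ is bounded along a subsequence. If this ratio diverges, Theorem 1(a) applies with the tuning of Section 5 and sufficiently slow $h_n$. Hence
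$$n\,\psi_{2K+1-T}/\omega\to\infty$$
is necessary for consistency and sufficient for the oracle rate. There is no intermediate regime with slower rates.

*Remark 5.* Varying $g$ covers all orders of $\omega$ between $\sqrt p$ and $p$. For $g=1$, the regressors in the construction are independent. The construction uses idiosyncratic variances that vary over time, as Theorem 6.1(b) of RVLW permits. It does not apply if $Z_{it}$ is known to be i.i.d. over time.

### 6.4 Inference

**(INF1)** $Z_{i(j)}=Z_{i(-j)}\theta+u_i$, where $u_i$ is independent of $Z_{i(-j)}$ and $\|\theta\|_0\le s$. Thus (4.3) holds with $\nu_i$ a linear function of $\Gamma_i$. The entries of $u_i$ and $\nu_i$ satisfy (M2).

**(INF2)** $\sigma_n^2:=n^{-1}\sum_i\mathbb E(\varepsilon_i^\top\Pi u_i)^2\ge c$, and $h_n^2s\log p=o(\sqrt n)$.

**Theorem 4.** *Assume (M1), (M2), (ID3), (INF1), (INF2), (D1), and (D2) with $\chi=1$.*

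*(a) Let $\psi_{2K+1-T}\ge2\tau$ and use the majority rule. For fixed $\alpha\in(0,1)$,*
$$\liminf_n\mathbb P(\beta_j\in\mathbb C_\alpha)\ge1-\alpha,\qquad\operatorname{diam}\mathbb C_\alpha=O_p(n^{-1/2}).$$

*(b) Let $\psi_K\ge2\tau$ and $d=T-\widehat k$. Then*
$$\sqrt n\,\widehat J(\widetilde b_j-\beta_j)=\frac1{\sqrt n}\sum_i\varepsilon_i^\top\Pi u_i+o_p(1),\qquad\frac{\sqrt n\,\widehat J(\widetilde b_j-\beta_j)}{\widehat\sigma}\xrightarrow{d}N(0,1).$$

*Remark 6.* The set in (a) is conservative. The leading term in (b) is the one obtained with known $F$ and $\theta$. Compared with Theorem 6.2(b) of RVLW, the eigenvalue requirement falls from order $p$ to any order above $\omega/n$, and both $\varepsilon_i$ and $u_i$ may be serially dependent and heteroskedastic. Condition (ID3) replaces their restricted eigenvalue conditions on the estimated design.

## 7 Concluding remarks

With $k$ factors visible in the averages, point estimation requires $T>k+2(K-k)$. A visible factor thus costs one period and any other factor costs two. Visibility begins at the scale $\omega/n$, and stronger mean loadings do not improve the rate.

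#### Growing numbers of factors

Our constants depend on $T$. We have not determined the threshold when $K$ and $T$ grow together.

#### Computation

The search over projections is expensive unless $T$ is small. It would be useful to have an algorithm with the same guarantees whose cost is polynomial in $T$.

## References

Ahn, S. C., Lee, Y. H. and Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. *J. Econometrics* 174, 1–14.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46, 3603–3642.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 1705–1732.

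Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2313–2351.

Chamberlain, G. (1982). Multivariate regression models for panel data. *J. Econometrics* 18, 5–46.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *Proc. STOC*, 47–60.

Chen, B., Ma, Y. and Yu, Q. (2026). Semiparametric inference in panel data with interactive and high-dimensional confounding. arXiv:2611.14385.

Chen, B., Polselli, A. and Clarke, P. S. (2026). Double machine learning with high-dimensional interactive fixed effects. arXiv:2608.01137.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. *Rev. Econ. Stud.* 85, 1824–1851.

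Gao, J. et al. (2024). Robust estimation and inference for high-dimensional panel data models. arXiv:2405.07420.

Hayakawa, K. (2016). Identification problem of GMM estimators for short panel data models with interactive fixed effects. *Econ. Lett.* 139, 22–26.

Holtz-Eakin, D., Newey, W. and Rosen, H. S. (1988). Estimating vector autoregressions with panel data. *Econometrica* 56, 1371–1395.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111, 132–144.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74, 967–1012.

Rücker, M., Vogt, M. and Linton, O. (2026). High-dimensional panel data models with interactive fixed effects: beyond the linear case. arXiv:2608.02055.

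Rücker, M., Vogt, M., Linton, O. and Walsh, C. (2025). Estimation and inference in high-dimensional panel data models with interactive fixed effects. arXiv:2206.12152, revised version (first version 2022).

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.

Westerlund, J., Petrova, Y. and Norkutė, M. (2019). CCE in fixed-$T$ panels. *J. Appl. Econometrics* 34, 746–761.

Westerlund, J. and Urbain, J.-P. (2013). On the estimation and inference in factor-augmented panel regressions with correlated loadings. *Econ. Lett.* 119, 247–250.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 217–242.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

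# Technical Appendices

## Appendix A: Proof of Theorem 1

We use two lemmas, which are proved in Step 4.

**Lemma A.1.** *Let the vectors $(\xi_{ia})_{a\le Cp^2}$ be independent across $i$, with $\mathbb E\xi_{ia}^2\le C$ and $\max_{i,a}|\xi_{ia}|=O_p(\sqrt{n/\log p})$. Then*
$$\max_a\Big|\frac1n\sum_i(\xi_{ia}-\mathbb E\xi_{ia})\Big|=O_p(\lambda_0),\qquad\max_a\frac1n\sum_i\xi_{ia}^2=O_p(1).$$

**Lemma A.2.** *Assume (M1), (M2) and (D1).*

*(i) (ID3) implies (ID1)$_1$ with bounded $\chi$, for all sets $S$ of size at most $s$.*

*(ii) The first inequality in (ID1)$_r$ implies the second with $\chi=O(s)$.*

*(iii) (ID2) holds if its inequalities hold for $n^{-1}\sum_i\operatorname{Var}\{\operatorname{tr}(\Theta^\top X_i)\}$.*

The entries of $F$ are bounded by $\sqrt T$. By (M2), Lemma A.1 therefore applies to the entries of $\varepsilon_i,e_i,Z_i,\Gamma_i,X_i$ and to their pairwise products. Put $G(u,v)=n^{-1}\sum_i(Z_iu)(Z_iv)^\top$. By (M1), there is a random variable $\zeta=O_p(\lambda_0)$ such that, for all $u,v\in\mathbb R^p$,
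$$\Big\|\frac1n\sum_i\varepsilon_i(X_iv)^\top\Big\|+\Big\|\frac1n\sum_ie_i(Z_iv)^\top\Big\|\le\zeta\|v\|_1,\tag{A.1}$$
$$\Big\|\frac1n\sum_i(X_iu)(Z_iv)^\top-G(u,v)\Big\|+\|G(u,v)-\mathbb EG(u,v)\|\le\zeta\|u\|_1\|v\|_1.\tag{A.2}$$

### Step 1: Analysis of $\widehat\Sigma$

**Proposition A.1.** *If $\psi_k\ge2\tau$, then w.p.a.1, $k\le\widehat k\le K$ and $\|\Pi\widehat U\|\le\eta$.*

*Proof.* Put $\xi_i=X_i-F\Gamma^\top$ and $\Xi=\{n(n-1)\}^{-1}\sum_{i\ne l}\xi_i\xi_l^\top$. In each entry of $\Xi$, terms belonging to different unordered pairs $\{i,l\}$ are uncorrelated. Moreover,
$$\mathbb E(\xi_{it}^\top\xi_{lt'})^2=\operatorname{tr}\{\operatorname{Cov}(X_{it})\operatorname{Cov}(X_{lt'})\}\le\omega^2 .$$
Hence $\|\Xi\|=O_p(\omega/n)$.

Let $R$ project onto the column space of $\Gamma$, and put $W=\overline\xi R$. Then $\mathbb E\|W\|_F^2\le TK\omega/n$. Since $\Gamma^\top R=\Gamma^\top$,
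$$T\widehat\Sigma=AA^\top+\Delta,\qquad A=F\Gamma^\top+W,\qquad\Delta=\Xi-WW^\top .$$
Both $\|W\|^2$ and $\|\Delta\|$ are $O_p(\omega/n)=o_p(\tau)$.

The matrix $A=AR$ has rank at most $K$. For $k\geq1$, its $k$-th singular value is at least $\sqrt{T\psi_k}-\|W\|$. Weyl's inequality gives $k\le\widehat k\le K$ w.p.a.1.

Let $u$ be a column of $\widehat U$ with eigenvalue $\widehat\psi\ge\tau$. Then $\|A^\top u\|^2\le T\widehat\psi+\|\Delta\|\le2T\widehat\psi$ w.p.a.1. Because $\Pi F=0$, we have $T\widehat\psi\,\Pi u=\Pi WA^\top u+\Pi\Delta u$. Therefore
$$\|\Pi u\|\le\frac{\sqrt2\|W\|}{\sqrt{T\tau}}+\frac{\|\Delta\|}{T\tau}=O_p\Big(\sqrt{\frac{\omega}{n\tau}}\Big)=o_p(\eta).\qquad\square$$

### Step 2: Analysis of the candidate projections

**Proposition A.2.** *Let $Q,Q'$ be projections with $\|Q\widehat U\|,\|Q'\widehat U\|\le\eta\le1/2$. The range of $Q'$ has a subspace $\mathcal V$ of codimension at most $T-\widehat k-\operatorname{rank}Q$ such that*
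$$\|(I-Q)w\|\le3\eta\|w\|\qquad(w\in\mathcal V).$$

*Proof.* Put $H=I-\widehat U\widehat U^\top$. Every $x$ in the range of $Q$ or $Q'$ satisfies $\|x-Hx\|\le\eta\|x\|$. So $H$ is injective on the range of $Q$, and the range of $HQ$ has codimension $T-\widehat k-\operatorname{rank}Q$ in the range of $H$.

Let $\mathcal V$ consist of the $w$ in the range of $Q'$ for which $Hw=Hx$ with some $x$ in the range of $Q$. Its codimension obeys the stated bound. For such a pair, $\|x\|\le\|Hx\|/(1-\eta)\le2\|w\|$. Thus
$$\|(I-Q)w\|\le\|w-x\|\le\eta\|w\|+\eta\|x\|\le3\eta\|w\|.\qquad\square$$

Work on the event of Proposition A.1. In case (a), $T-\widehat k\le2(T-K)-1$, which gives $d\le T-K$. Since $2d>T-\widehat k$, we also have
$$(T-K)-(T-\widehat k-d)\ge1 .$$
In case (b), $\widehat k=K$ and $d=T-K$.

In both cases $\Pi\in\mathcal Q_d$. Put $r=1$ in case (a) and $r=T-K$ in case (b). Proposition A.2 with $Q'=\Pi$ shows that every $Q\in\mathcal Q_d$ admits a projection $P$ with
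$$\operatorname{rank}P=r,\qquad PF=0,\qquad\|(I-Q)P\|\le3\eta.\tag{A.3}$$

### Step 3: Analysis of $\widehat\beta$

W.p.a.1, $\zeta\le\lambda$ and the inequalities of (ID1)$_r$ hold. By (A.1), $(\beta,\Pi)$ is then feasible in (4.1). Hence $\|\widehat\beta\|_1\le\|\beta\|_1$, and $\delta=\beta-\widehat\beta$ satisfies $\|\delta_{S^c}\|_1\le\|\delta_S\|_1$.

Let $Q$ be a projection that is feasible with $\widehat\beta$, and choose $P$ by (A.3). Write $G=G(\delta,\delta)$, $\kappa=\operatorname{tr}(PGP)$ and
$$M=\sum_j\delta_jM_j(\widehat\beta)=\frac1n\sum_i(e_i+X_i\delta)(X_i\delta)^\top.$$
Feasibility gives $\|QM\|\le\lambda\|\delta\|_1$. As $PX_i=PZ_i$, (A.1) and (A.2) give $\|MP-GP\|\le\zeta\|\delta\|_1+\zeta\|\delta\|_1^2$. Consequently,
$$\|QGP\|\le2\lambda\|\delta\|_1+\zeta\|\delta\|_1^2 .$$

By (ID1)$_r$, we have $\|\delta\|_1^2\le s\kappa/\varphi^2$ and $\|GP\|\le\|G\|^{1/2}\|PGP\|^{1/2}\le\sqrt\chi\,\kappa$. It follows that
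$$\frac\kappa T\le\|PGP\|\le\|QGP\|+\|P(I-Q)\|\,\|GP\|\le2\lambda\|\delta\|_1+\Big(\frac{s\zeta}{\varphi^2}+3\eta\sqrt\chi\Big)\kappa .$$
By (D1) and (D2), the bracket is at most $1/(2T)$ w.p.a.1. Thus $\kappa\le4T\lambda\|\delta\|_1$. Using (ID1)$_r$ again,
$$\|\delta\|_1\le\frac{4Ts\lambda}{\varphi^2},\qquad\operatorname{tr}G\le\frac{16T^2\chi s\lambda^2}{\varphi^2}.\tag{A.4}$$
This proves Theorem 1.

*The net of Section 5.* Lemma A.1 gives $\max_j\|M_j(\beta)\|=O_p(1)$. If $Q\in\mathcal Q_d$ is within $n^{-1/2}$ of $\Pi$, then $\max_j\|QM_j(\beta)\|=O_p(\lambda_0)$. So $\beta$ remains feasible w.p.a.1, and the rest of the argument is unchanged.

*Proof of Remark 3.* Here $d=\lfloor T/2\rfloor+1\le T-K$. Lemma A.1 still bounds the first term in (A.1), so $(\beta,\Pi)$ is feasible w.p.a.1. The ranges of $Q$ and $\Pi$ both have dimension above $T/2$, and thus share a unit vector $w$. Then
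$$\frac{\varphi^2}{s}\|\delta\|_1^2\le\frac1n\sum_i(w^\top X_i\delta)^2=w^\top Mw-\frac1n\sum_i(w^\top\varepsilon_i)(w^\top X_i\delta)\le2\lambda\|\delta\|_1.\qquad\square$$

### Step 4: Proofs of the lemmas

*Proof of Lemma A.1.* Fix $\epsilon\in(0,1/2)$. Choose $L=C_\epsilon\sqrt{n/\log p}$ so that the events $\mathcal E_i=\{\max_a|\xi_{ia}|>L\}$ satisfy $\mathbb P(\bigcup_i\mathcal E_i)\le\epsilon$. Independence gives $\sum_i\mathbb P(\mathcal E_i)\le-\log(1-\epsilon)\le1$.

Put $\xi'_{ia}=\xi_{ia}1(\mathcal E_i^c)$. By Cauchy–Schwarz, $|\sum_i\mathbb E(\xi_{ia}-\xi'_{ia})|\le\sqrt{Cn}$. By Bernstein's inequality, each of the bounds
$$\Big|\sum_i(\xi'_{ia}-\mathbb E\xi'_{ia})\Big|\le C(\sqrt{nx}+Lx),\qquad\sum_i(\xi'_{ia})^2\le C(n+L\sqrt{nx}+L^2x)$$
fails with probability at most $2e^{-x}$. Take $x$ to be a large multiple of $\log p$ and apply a union bound over $a$. $\square$

*Proof of Lemma A.2.* On the cone in (ID1), $\|b\|_1^2\le4s\|b\|^2$. By (A.2), (ID3) and $s\zeta=o_p(1)$, w.p.a.1,
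$$\tfrac12\mathbb EG(b,b)\preceq G(b,b)\preceq\tfrac32\mathbb EG(b,b)\tag{A.5}$$
for all such $b$. This gives (i).

Part (ii) follows because $\operatorname{tr}G(b,b)\le C\|b\|_1^2$ for all $b$, w.p.a.1.

For (iii), the $X_i$ have a common mean. By Lemma A.1, their sample covariance matrix differs entrywise from $n^{-1}\sum_i\operatorname{Cov}(\operatorname{vec}X_i)$ by $O_p(\lambda_0)$. The two quadratic forms therefore differ by $O_p(s\lambda_0)\|\Theta\|_F^2$, uniformly over the matrices in (ID2). $\square$

## Appendix B: Proof of Theorem 2

### Step 1: Feasibility of $\beta$

We have
$$\Pi\widetilde M_j(\beta)=\Pi\Big(\frac1n\sum_i\varepsilon_iX_{i(j)}^\top-\overline\varepsilon\,\overline X_{(j)}^\top\Big),\qquad\widetilde M_j(\beta)\Pi=\Big(\frac1n\sum_ie_iZ_{i(j)}^\top-\overline e\,\overline Z_{(j)}^\top\Big)\Pi .$$
By Lemma A.1, both are $O_p(\lambda_0)$ uniformly in $j$. Together with Proposition A.1, this gives events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which $\beta\in\mathcal B$, $k\le\widehat k\le K$, and the inequalities of (ID2) hold. The bound on the list length follows from $\widehat k\ge k$.

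We claim that for large $n$, everywhere on $\mathcal E_n$, some member of the list lies within $h_n\lambda\|\beta\|_0^{1/2}$ of $\beta$. The first such member was chosen while $\beta$ was eligible, so it is $s$-sparse. The claim therefore implies both error bounds.

### Step 2: A minimal linear dependence

Suppose the claim fails for infinitely many $n$. For each of them, fix a sample point in $\mathcal E_n$ where it fails. The remaining argument is deterministic.

The vector $\beta$ stays eligible throughout, so the algorithm selects $m=\lfloor(T-\widehat k)/d\rfloor$ vectors $b^1,\dots,b^m$. Put $b^{m+1}=\beta$ and $s_a=\|b^a\|_0$. The eligible sets are decreasing, and hence
$$s_1\le\dots\le s_{m+1}\le s,\qquad\|b^a-b^{a'}\|>h_n\lambda\sqrt{s_a}\quad(a'<a).$$

Let $Q_a\in\mathcal Q_d$ satisfy (4.2) for $b^a$. Pass to a subsequence on which $\widehat k$ is constant, $\widehat U\to U^*$ and $Q_a\to Q_a^*$. Since $\eta\to0$, we have $Q_a^*U^*=0$. The ranges of the $Q_a^*$ have dimension at least $d$ and lie in a common space of dimension $T-\widehat k<(m+1)d$.

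There are thus a non-empty set $\mathcal A\subseteq\{1,\dots,m+1\}$ and non-zero vectors $w_a^*$ in the ranges of the $Q_a^*$ with
$$\sum_{a\in\mathcal A}w_a^*=0 .$$
Choose such a relation with $|\mathcal A|$ minimal. Then $|\mathcal A|\ge2$, and every proper subfamily of $(w_a^*)$ is linearly independent. Put $w_a=Q_aw_a^*$ and $y=\sum_{a\in\mathcal A}w_a$. Then $w_a\to w_a^*$ and $y\to0$.

### Step 3: The contradiction

Let $a_0=\max\mathcal A$, $\delta_a=b^a-b^{a_0}$ and $\Delta=\max_{a\in\mathcal A}\|\delta_a\|$. Then $\Delta>h_n\lambda\sqrt{s_{a_0}}$, so
$$\lambda\|\delta_a\|_1\le\lambda\sqrt{2s_{a_0}}\,\Delta=o(\Delta^2).$$

For $a,a'\in\mathcal A$, define
$$R_{a'}=\sum_j\delta_{a',j}\widetilde M_j(b^{a_0}),\qquad G_{aa'}=\frac1n\sum_i(\widetilde X_i\delta_a)(\widetilde X_i\delta_{a'})^\top .$$
These satisfy $\sum_j\delta_{a',j}\widetilde M_j(b^a)=R_{a'}-G_{aa'}$. The first constraint in (4.2) for $b^a$ and the second for $b^{a'}$ give
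$$w_a^\top(R_{a'}-G_{aa'})w_{a'}=o(\Delta^2),\qquad y^\top(R_{a'}-G_{a'a'})w_{a'}=o(\Delta^2).$$
Sum the first relation over $a,a'$ and the second over $a'$. Subtracting cancels the terms with $R_{a'}$, which leaves
$$\sum_{a,a'}w_a^\top G_{aa'}w_{a'}=\sum_{a'}y^\top G_{a'a'}w_{a'}+o(\Delta^2)=o(\Delta^2).\tag{B.1}$$
The last step uses $y\to0$ and $\|G_{a'a'}\|\le C\Delta^2$, a consequence of (ID2).

The left side of (B.1) equals $n^{-1}\sum_i\{\operatorname{tr}(\Theta^\top\widetilde X_i)\}^2$ with $\Theta=\sum_{a\in\mathcal A\setminus\{a_0\}}w_a\delta_a^\top$. This matrix has at most $(T+1)s$ non-zero columns. The $w_a$ in this sum converge to linearly independent vectors, so $\|\Theta\|_F\ge c'\Delta$ eventually, for some $c'>0$. The lower bound in (ID2) now contradicts (B.1). $\square$

## Appendix C: Proof of Theorem 3

### Step 1: Construction of the models

Write $\ell=\ell(k)$. Choose disjoint sets $\mathcal T_1,\dots,\mathcal T_\ell\subseteq\{k+1,\dots,T\}$, each of size $T-K$. Put $c_t=a$ for $t\in\mathcal T_a$, and $c_t=0$ if $t$ belongs to none of these sets.

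Let $J=\lfloor(p-1)/(Tg)\rfloor$, so that $Jg\ge p/(4T)$. From the regressors $2,\dots,p$, form $TJ$ disjoint blocks of size $g$, and assign $J$ blocks to each period. Let
$$\Lambda=I+\sum_{\text{blocks }B}1_B1_B^\top,$$
where $1_B$ is the indicator vector of $B$. Then $\Lambda_{11}=1$ and $\|\Lambda\|_F^2\le p+3pg\le\omega^2$.

Define $m_t\in\mathbb R^p$ to be zero outside the blocks of period $t$. For $t\le k$, it equals one on these blocks. For $t>k$, it equals $\pm\mu$ with one sign per block, where $\mu^2=\psi/(Jg)$.

A model in $\mathcal P_n$ is indexed by $a\in\{1,\dots,\ell\}$ and by the signs. Its slope vector is $\beta=(a,0,\dots,0)^\top$. The columns of $F$ are $\sqrt T$ times the coordinate vectors of the $K$ periods outside $\mathcal T_a$. The following Gaussian variables are all independent.

- For every $t$, $\varepsilon_{it}\sim N(0,2T^2-(c_t-a)^2)$.
- For $t\in\mathcal T_a$, $Z_{it}\sim N(0,\Lambda)$.
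- For $t\notin\mathcal T_a$, $Z_{it}$ and $V_{it}$ are $N(0,\Lambda/2)$.

The loadings are determined by
$$\Gamma_iF_t=\sqrt T\,m_t+V_{it},\qquad\gamma_i^\top F_t=2(c_t-a)V_{it,1}\qquad(t\notin\mathcal T_a).$$

Condition (M1) holds by construction. Since $\mu^2=O(1/n)$, all means and variances are bounded, which gives (M2). Condition (ID3) holds with $c=1/2$ and $C=2$. The rows of $X_i$ are independent with covariance $\Lambda$, and principal submatrices of $\Lambda$ of size at most $T+1$ have eigenvalues in $[1,T+2]$. Lemma A.2 now gives (i).

The columns of $\Gamma$ are the orthogonal vectors $m_t$, $t\notin\mathcal T_a$. Their squared norms are $Jg$ for $t\le k$ and $\psi=O(p/n)$ otherwise. This gives (ii).

### Step 2: The conditional law of the responses

For $t\notin\mathcal T_a$,
$$Y_{it}-c_tX_{it,1}=(c_t-a)(V_{it,1}-Z_{it,1})+\varepsilon_{it}.$$
The Gaussian vectors $V_{it}-Z_{it}$ and $V_{it}+Z_{it}$ are independent. The right side is therefore $N(0,2T^2)$ and independent of the regressors. For $t\in\mathcal T_a$, the left side equals $\varepsilon_{it}$ and has the same properties.

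Thus the conditional law of the responses given the regressors is identical in all models. The laws of the data differ only through $\mathbb EX_{it}=\sqrt T\,m_t1(t\notin\mathcal T_a)$.

### Step 3: Averaging over the signs

Let $\overline{\mathbb P}_a$ be the law of the data for given $a$, averaged over independent uniform signs. Let $\mathbb P_*$ be the law for $\mu=0$, which does not depend on $a$. Then
$$\frac{d\overline{\mathbb P}_a}{d\mathbb P_*}=\prod_{t>k,\ t\notin\mathcal T_a}L_t,$$
where $L_t$ is the mixture likelihood ratio of the regressors in period $t$. Under $\mathbb P_*$, the $L_t$ are independent with mean one.

For Gaussian shifts $u,v$ and covariance $\Lambda$, the product of the two likelihood ratios has null expectation $\exp(u^\top\Lambda^{-1}v)$. As $1_B^\top\Lambda^{-1}1_B=g/(1+g)$,
$$\mathbb E_*L_t^2=\Big\{\cosh\Big(\frac{nT\mu^2g}{1+g}\Big)\Big\}^J\le\exp\Big(\frac{T^2n^2\psi^2}{2Jg^2}\Big)\le\exp(8T^3C_0^2)=:C_1 .$$
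The Paley–Zygmund inequality gives $\mathbb P_*(L_t\ge1/2)\ge1/(4C_1)$. By independence,
$$\mathbb E_*\min_a\frac{d\overline{\mathbb P}_a}{d\mathbb P_*}\ge(8C_1)^{-T}.$$

For any list with fewer than $\ell$ members, at least one of the events $\mathcal M_a=\{\min_{b\in\mathcal L}|b_1-a|\ge1/2\}$ occurs. Hence $\sum_a\overline{\mathbb P}_a(\mathcal M_a)\ge(8C_1)^{-T}$. This proves (iii) with $c_0=(8C_1)^{-T}/T$. $\square$

## Appendix D: Proof of Theorem 4

### Step 1: The preliminary estimators

By Lemma A.2(i), Appendix A applies to both (2.1) and (4.3), with bounded $\chi$. It requires no independence between $\widehat U$ and the data.

Let $\delta$ be $\beta-\widehat\beta$ with its $j$-th entry replaced by zero. Let $\rho$ be $\theta-\widehat\theta$ with a zero inserted at position $j$. By (A.4), (A.5) and (ID3), $|\widehat\beta_j-\beta_j|^2=O_p(s\lambda^2)$. Combining this with (A.4) and Cauchy–Schwarz gives
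$$\|\delta\|_1+\|\rho\|_1=O_p(s\lambda),\qquad\|G(\delta,\rho)\|=O_p(s\lambda^2).\tag{D.1}$$
By (INF2), $s\lambda\to0$ and $s\lambda^2=o(n^{-1/2})$.

Put $D_i=F\nu_i+u_i$. Lemma A.1 gives $\max_ln^{-1}\sum_i\|X_{i(l)}\|^4=O_p(1)$. By Minkowski's inequality and $\ell_1$-consistency,
$$\frac1n\sum_i\big(\|\widehat e_i-e_i\|^4+\|\widehat D_i-D_i\|^4\big)=o_p(1).\tag{D.2}$$

### Step 2: Analysis of $N(x)$

Write $N(x)=N_0+(\beta_j-x)A$, where
$$N_0=\frac1n\sum_i(e_i+X_i\delta)(D_i+X_i\rho)^\top,\qquad A=\frac1n\sum_iX_{i(j)}\widehat D_i^\top .$$
For $l\ne j$, the matrices $Z_{i(l)}D_i^\top$ and $X_{i(l)}u_i^\top$ have mean zero. By Lemma A.1, their averages are $O_p(\lambda_0)$ uniformly in $l$. Together with (A.1), (A.2) and (D.1), this yields
$$\Pi N_0=\frac1n\sum_i\Pi\varepsilon_iD_i^\top+o_p(n^{-1/2}),\qquad N_0\Pi=\frac1n\sum_ie_iu_i^\top\Pi+o_p(n^{-1/2}).\tag{D.3}$$
Both leading terms are averages of independent centred matrices and are $O_p(n^{-1/2})$.

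Let $\Sigma_u=n^{-1}\sum_i\mathbb Eu_iu_i^\top$. Condition (ID3) implies $\Sigma_u\succeq cI$. By (D.2) and (INF1), $\|A\|=O_p(1)$ and $A\Pi=\Sigma_u\Pi+o_p(1)$.

For each $Q\in\mathcal Q_d$, (A.3) supplies a unit vector $w=\Pi w$ with $\|(I-Q)w\|\le3\eta$. W.p.a.1 and uniformly in $Q$,
$$w^\top QAw\ge w^\top Aw-3\eta\|A\|\ge c/2 .$$
Consequently, for all $x$ and all $Q\in\mathcal Q_d$,
$$\|QN(x)\|_F\ge|w^\top QN(x)w|\ge\frac c2|x-\beta_j|-\|N_0\Pi\|.\tag{D.4}$$
This also shows that the minimizer $(\widehat x,\widehat Q)$ exists w.p.a.1.

### Step 3: The confidence set

Let $V_n=n^{-1}\sum_i\mathbb E\|e_i\|^2\|D_i\|^2$. Since $e_i^\top\Pi D_i=\varepsilon_i^\top\Pi u_i$, we have $c\le\sigma_n^2\le V_n\le C$. The variables $\|e_i\|^2\|D_i\|^2$ have bounded moments of order $q/4>1$. The law of large numbers and (D.2) give $\widehat V=V_n+o_p(1)$.

As $\|\Pi\varepsilon_i\|=\|\Pi e_i\|\le\|e_i\|$,
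$$\mathbb E\Big\|\frac1{\sqrt n}\sum_i\Pi\varepsilon_iD_i^\top\Big\|_F^2\le V_n .$$
Coverage follows from Markov's inequality, (D.3) and $\Pi\in\mathcal Q_d$. The diameter bound follows from (D.4).

### Step 4: The limit distribution

In case (b), $\widehat k=K$ and $d=T-K$ w.p.a.1. Applying Proposition A.2 in both directions gives
$$\|\widehat Q-\Pi\|\le\|\widehat Q(I-\Pi)\|+\|(I-\widehat Q)\Pi\|\le6\eta .$$

By minimality, $\|\widehat QN(\widehat x)\|_F\le\|\Pi N_0\|_F=O_p(n^{-1/2})$. Then (D.4) gives $\widehat x-\beta_j=O_p(n^{-1/2})$, and hence $\widehat QN_0=O_p(n^{-1/2})$. It follows that
$$\widehat QN_0\widehat Q-\Pi N_0\Pi=\widehat QN_0(\widehat Q-\Pi)+(\widehat Q-\Pi)N_0\Pi=O_p(\eta n^{-1/2}).$$

The quantity $\widehat J=\operatorname{tr}(\widehat QA)=\operatorname{tr}(\Pi\Sigma_u)+o_p(1)$ is bounded away from zero w.p.a.1. By definition, $\widehat J(\widetilde b_j-\beta_j)=\operatorname{tr}(\widehat QN_0)$. Taking traces in the last display and using (D.3) proves the expansion in (b).

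Finally, the variables $\varepsilon_i^\top\Pi u_i$ are independent and centred, with bounded moments of order $q/2>2$. Lyapunov's theorem therefore applies. By (D.2), $\widehat Q-\Pi=o_p(1)$ and Hölder's inequality,
$$\frac1n\sum_i\big(\widehat e_i^\top\widehat Q\widehat D_i-\varepsilon_i^\top\Pi u_i\big)^2=o_p(1).$$
The law of large numbers gives $\widehat\sigma^2=\sigma_n^2+o_p(1)$, and Slutsky's lemma completes the proof. $\square$
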